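\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\def\eps{\varepsilon}
\def\la{\lambda}
\numberwithin{equation}{section}

\begin{document}

\title[Switching costs and competition]{Switching costs and the effect of competition in random matching markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a market of $n$ firms and $n+k$ workers, $1\le k\le n$, with independent, uniformly random preferences. Ashlagi, Kanoria and Leshno showed that one surplus worker suffices to make every stable matching very favorable to the firms: the average rank of their partners is $O(\log n)$. We determine how much of this advantage is left when changing a partner is costly. In the model of Pittel and Rudov, utilities are exponential with rate $\la$, and an agent leaves a partner only for a gain exceeding $\eps$. We prove that, for fixed $\eps,\la>0$, with high probability the largest average rank of the firms' partners in an $\eps$-stable matching is $(n/k)^{\alpha}n^{o(1)}$, where $\alpha\in(0,1)$ solves
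\[
\frac{\sin \pi\alpha}{\pi\alpha}=e^{-2\eps\la}.
\]
Every exponent in $[0,\alpha]$ occurs, and the product of the two sides' average ranks is always $n^{1+o(1)}$. For $k=n^{o(1)}$ this yields a phase transition at $e^{-2\eps\la}=2/\pi$. With a smaller cost, the short side has a polynomial advantage in every $\eps$-stable matching. With a larger cost, some $\eps$-stable matching gives such an advantage to the long side. The formula extends to other continuous utility distributions, with $e^{-2\eps\la}$ replaced by a product of two limiting tail ratios, provided these limits exist and are positive.
\end{abstract}

\section{Introduction and main results}

A two-sided market consists of $n$ firms $i\in[n]$ and $n+k$ workers $j\in[n+k]$, and each agent has a strict ranking of the opposite side. A matching $M$ gives every firm $i$ a worker $M(i)$ of its own; $M(j)$ denotes the firm of a matched worker $j$. A firm and a worker block $M$ if they would both rather be together, an unmatched worker being willing to join any firm. Gale and Shapley \cite{GS} proved that a stable matching, one with no blocking pair, always exists.

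The natural measures of welfare are the average ranks. Let $R_f(M)$ be the average position of a firm's partner on that firm's list. Let $R_w(M)$ be the corresponding average over the $n$ matched workers. Suppose that all lists are independent and uniformly random. For $k=0$, Pittel \cite{Pit1} proved the law of hyperbola: with high probability (whp), $R_fR_w\sim n$ in all stable matchings, and either side may get an average rank as small as about $\log n$. For $k\ge1$ the picture changes abruptly. Ashlagi, Kanoria and Leshno \cite{AKL} showed that already for $k=1$, whp every stable matching has $R_f\sim\log n$ and $R_w\sim n/\log n$. See \cite{Pit2,CT,MPV} for refinements and other proofs.

This effect of competition comes from long rejection chains, in which agents leave their partners for arbitrarily small gains. Does it survive when leaving a partner has a cost?

Pittel and Rudov \cite{PR} proposed a model in which to ask this. Let $X_{i,j},Y_{i,j}$ be independent and uniform on $[0,1]$. Firm $i$ derives utility $f(X_{i,j})$ from worker $j$, and worker $j$ derives utility $w(Y_{i,j})$ from firm $i$. Here $f$ and $w$ are continuous and strictly decreasing on $(0,1]$, so the induced lists are uniformly random. A matching $M$ is \emph{$\eps$-stable} if there is no pair $(i,j)$ such that
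\[
f(X_{i,j})>f(X_{i,M(i)})+\eps,
\]
and either $j$ is unmatched or $w(Y_{i,j})>w(Y_{M(j),j})+\eps$. The case studied in \cite{PR} is that of exponential utilities, $f(x)=w(x)=\la^{-1}\log(1/x)$. It is proved there that the expected number of $\eps$-stable matchings becomes super-polynomial once $\eps\la\gg n^{-1}\log n$, whatever the imbalance. The authors suggest studying the ranks and the law of hyperbola beyond this threshold.

We do this for every fixed $\eps>0$, and for general utilities. With $Z$ uniform on $[0,1]$, put
\[
\varphi(x)=\Prob\bigl(f(Z)>f(x)+\eps\bigr),\qquad \chi(y)=\Prob\bigl(w(Z)>w(y)+\eps\bigr).
\]
Thus a firm whose partner has value $x$ is willing to switch exactly to the values below $\varphi(x)$, and similarly for workers. We assume that the limits
\begin{equation}\label{limits}
p_f=\lim_{x\downarrow0}\frac{\varphi(x)}{x},\qquad p_w=\lim_{y\downarrow0}\frac{\chi(y)}{y}
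\end{equation}
exist, and set $p=p_fp_w$. In the model of \cite{PR}, $p=e^{-2\eps\la}$. Standard Gumbel (logit) utilities give $p=e^{-2\eps}$. Pareto and lognormal utilities give $p=1$, while normal and bounded utilities give $p=0$.

For $q\in[0,1]$ define $\alpha(q)\in[0,1]$ by
\begin{equation}\label{alpha}
\frac{\sin\pi\alpha(q)}{\pi\alpha(q)}=q,
\end{equation}
with $\alpha(1)=0$. This function is continuous and strictly decreasing. Our main result is the following.

\begin{theorem}\label{main}
Fix $f,w$ and $\eps>0$ satisfying \eqref{limits}, and let $\alpha=\alpha(p)$. Fix $\delta>0$, and let $1\le k=k(n)\le n$. Then whp the following statements hold.

{\bf(i)} If $p>0$, then every $\eps$-stable matching $M$ satisfies $R_f(M)\le (n/k)^{\alpha}n^{\delta}$ and
\begin{equation}\label{hyp}
n^{1-\delta}\le R_f(M)R_w(M)\le n^{1+\delta}.
\end{equation}

{\bf(ii)} For every $\gamma\in[0,\alpha]$ there is an $\eps$-stable matching $M$ that satisfies \eqref{hyp} and
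\[
(n/k)^{\gamma}n^{-\delta}\le R_f(M)\le (n/k)^{\gamma}n^{\delta}.
\]
\end{theorem}

For $p>0$ and $k=1$, the pairs $(\log_nR_f,\log_nR_w)$ of the $\eps$-stable matchings therefore fill out, in the limit, exactly the segment from $(0,1)$ to $(\alpha,1-\alpha)$. The classical prediction is one endpoint of this segment. The segment reaches the diagonal when $\alpha=1/2$, that is, when $p=2/\pi$.

\begin{corollary}\label{cor}
Let the utilities be exponential with rate $\la$, and let $1\le k=n^{o(1)}$.

{\bf(i)} If $\eps\la<\frac12\log\frac\pi2\approx0.226$ is fixed and positive, then for some $c>0$, whp every $\eps$-stable matching has $R_w\ge n^cR_f$.

{\bf(ii)} If $\eps\la>\frac12\log\frac\pi2$ is fixed, then for some $c>0$, whp some $\eps$-stable matching has $R_f\ge n^cR_w$.

{\bf(iii)} If $\eps\la\to0$, however slowly, then whp every $\eps$-stable matching has $R_f=n^{o(1)}$ and $R_w=n^{1-o(1)}$.
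\end{corollary}

So, at the level of exponents, the explosion found in \cite{PR} leaves the effect of competition intact for all vanishing costs. On the other hand, every fixed cost permits a polynomial loss for the short side. The exponent is quite sensitive to small costs, since $\alpha\sim\pi^{-1}\sqrt{12\,\eps\la}$ as $\eps\la\to0$.

\smallskip
{\bf Note.} The first moment does not detect $\alpha$. For $k=1$ and exponential utilities, the expected number of $\eps$-stable matchings is \cite{PR}
\[
(n+1)!\int_{\mathbf x,\mathbf y\in[0,1]^n}\prod_{i\ne j}(1-px_iy_j)\prod_i(1-\sqrt p\,x_i)\,d\mathbf x\,d\mathbf y,
\]
where $x_i$ stands for $X_{i,M(i)}$. Fix $p<1$ and $\gamma\in(0,1)$. Restrict the integral to $s:=\sum_ix_i\in[n^\gamma,2n^\gamma]$ and $\max_ix_i\le sn^{-1}\log^2n$. Integration over $\mathbf y$ then gives $(ps)^{-n}e^{o(n)}$, the last product is $e^{o(n)}$, and the volume element is $(1-o(1))s^{n-1}ds/(n-1)!$. The expected number of such matchings is thus $p^{-n}e^{o(n)}$, exponentially large for every $\gamma<1$. Yet for $\gamma>\alpha$ whp there is none, by Lemma \ref{upper} below.

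\smallskip
The closest earlier work on frictions and competition is by Ronen, Hess, Belfer, Mauras and Eden \cite{RHB}. They give the short side a loyalty measured additively in ranks, and run a modified deferred acceptance algorithm. They show that even very strong loyalty leaves the long side with an average rank at least of order $\sqrt n$, up to logarithms. Their results concern the output of that algorithm, whereas Theorem \ref{main} describes the whole set of $\eps$-stable matchings. Ashlagi, Braverman and Zhao \cite{ABZ} found the shape of the rank distribution for matchings that become stable after a small set of agents is deleted. It is also known that short lists \cite{KMQ,PS} and correlated preferences \cite{Wan} can remove the advantage of the short side.

Here is an informal explanation of \eqref{alpha}. A worker who is unmatched, or far down her list, threatens to block with many firms. Each of these firms must be given an exceptionally good partner. These partners are themselves far down their lists, so they threaten further firms. The switching cost lets the requirements weaken from one generation to the next, but the number of agents involved grows.

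Let $U(t)$ be, in suitable units, the mean distance that a worker can be pushed down her list by arranging partners for at most $t$ others. A firm that needs a partner of value at most $x$ cannot be served within budget $t$ with probability $e^{-xU(t)}$. Hence a worker moving down her list meets firms costing more than $t$ at rate $p/U(t)$. If $U(t)=t^\alpha$, her accumulated cost is a stable subordinator, with renewal function $t^\alpha\sin(\pi\alpha)/(\pi\alpha p)$. This function must be $U(t)$ again, which gives \eqref{alpha}. The market has about $n/k$ agents to spend on each unmatched worker. So she can be at most about $(n/k)^\alpha$ times further down her list than a typical worker.

The proof uses several familiar devices. Recursions on Poisson trees, started from extreme boundary values, come from the theory of minimum matchings \cite{AS,Was}. Our perturbed markets are analogous to tie-breaking for weak stability \cite{GI}. The coupon-collector view of deferred acceptance goes back to Wilson \cite{Wil}.

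\section{Proofs}

We write $L=\log n$. The letters $c,C$ denote positive constants that depend only on the fixed parameters. The point $(X_{i,j},Y_{i,j})$ is the \emph{mark} of the pair $(i,j)$. We ignore null events, such as ties between entries or between fixed multiples of distinct entries.

We first remove $f$ and $w$ from the problem. Fix $a,b,z\in(0,1]$ with $q:=ab<1$, and put $H=1/z$. Given a matching $M$, define
\[
x_i=\min(X_{i,M(i)},z),\qquad y_j=\min(Y_{M(j),j},z),
\]
with $y_j=z$ if $j$ is unmatched. Call $M$ \emph{admissible} if no pair has $X_{i,j}<ax_i$ and $Y_{i,j}<by_j$.

To \emph{boost} a pair with mark $(X,Y)\in[0,z]^2$ is to replace this mark by $(aX,bY)$. Call $M$ \emph{realizable} if it is stable, in the classical sense, after some set of pairs has been boosted. Marks after boosting carry primes. The ranks $R_f,R_w$ always refer to the original marks.

\begin{lemma}\label{sandwich}
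{\bf(i)} If $\varphi(x)\ge ax$ and $\chi(x)\ge bx$ on $(0,z]$, then every $\eps$-stable matching is admissible.
{\bf(ii)} If $\varphi(x)\le ax$ and $\chi(x)\le bx$ on $(0,z]$, then every realizable matching is $\eps$-stable.
{\bf(iii)} Every realizable matching is admissible.
\end{lemma}

\begin{proof}
In (i), monotonicity gives $\varphi(X_{i,M(i)})\ge\varphi(x_i)\ge ax_i$, and similarly for matched workers. So a pair violating admissibility violates $\eps$-stability.

In (ii), a pair violating $\eps$-stability has $X'_{i,j}\le X_{i,j}<\varphi(X_{i,M(i)})\le X'_{i,M(i)}$, whether or not $(i,M(i))$ is boosted. The analogous inequality holds for $j$ if she is matched. So the pair blocks in the boosted market. The same argument proves (iii), because $ax_i\le X'_{i,M(i)}$ and $by_j\le Y'_{M(j),j}$.
\end{proof}

We will show that the extreme exponent is $\alpha(q)$, both for admissible and for realizable matchings. We need three simple properties of the marks. A dyadic number is an integer power of $2$.

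\begin{lemma}\label{regular}
Whp the following statements hold.

{\bf(a)} For all $x,y\ge0$, each agent belongs to at most $C(nxy+L)$ pairs with marks in $[0,x]\times[0,y]$.

{\bf(b)} For all $r,r'\ge1$, there are at most $4rr'L^3$ pairs $(i,j)$ in which $i$ gives $j$ a rank at most $r$ and $j$ gives $i$ a rank at most $r'$.

{\bf(c)} If $x,y\in[1/(2n),1]$ are dyadic, and sets $I$ of firms and $W$ of workers satisfy $qxy|I||W|\ge3n$, then some pair in $I\times W$ has its mark in $[0,ax)\times[0,by)$.
\end{lemma}

\begin{proof}
For (a), apply the Chernoff bound to each agent and all dyadic $x,y\in[1/n,1]$, and round other values up. In (b) the expected number of pairs is at most $rr'$. Apply Markov's inequality to the $O(L^2)$ relevant dyadic pairs $(r,r')$. In (c) a given choice of $x,y,I,W$ fails with probability at most $e^{-3n}$, and there are $O(L^22^{3n})$ choices.
\end{proof}

\begin{lemma}\label{hyperbola}
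Whp every admissible matching satisfies
\[
\sum_ix_i\cdot\sum_jy_j\le CnL^2,\qquad R_f\le C\Bigl(\sum_ix_i+L\Bigr),\qquad \frac{cn}{L^3}\le R_fR_w\le CnL^2 .
\]
\end{lemma}

\begin{proof}
Let $I(x)=\{i:x_i\ge x\}$ and $W(y)=\{j:y_j\ge y\}$. With $x,y$ running over the dyadic numbers in $[1/(2n),1]$,
\[
\sum_ix_i\le1+2\sum_xx|I(x)|,\qquad \sum_jy_j\le2+2\sum_yy|W(y)|.
\]
Both right-hand sides are $O(n)$. By admissibility and Lemma \ref{regular}(c), we have $x|I(x)|\cdot y|W(y)|<3n/q$. This proves the first inequality.

Since $X_{i,M(i)}\le Hx_i$, Lemma \ref{regular}(a) gives the second inequality. It gives $R_w\le C(\sum_jy_j+L)$ as well, so $R_fR_w\le CnL^2$. Finally, at least $n/3$ matched pairs have firm's rank at most $3R_f$ and worker's rank at most $3R_w$. Lemma \ref{regular}(b) then yields $n/3\le36R_fR_wL^3$.
\end{proof}

\subsection{A recursion on a Poisson tree}

Let $B$ be large and $\kappa\in(0,1]$. Consider a random rooted tree whose generations consist alternately of firms and workers. The edges from a vertex to its children carry marks $(X,Y)$ that form a Poisson process on $[0,1]\times[0,HB]$, independently for different vertices. The intensity is $1$ if the vertex is a worker and $\kappa$ if it is a firm.

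Choose a nonnegative, nondecreasing weight function $g$ and a boundary value $F_0\in\{0,\infty\}$. For a worker $j$ and $0\le y\le HB/b$, and for a firm $i$ and $0\le x\le1$, define
\begin{equation}\label{rec}
\begin{aligned}
T_h^j(y)&=g(y)+\sum_{\substack{i\text{ child of }j\\ X_{i,j}<a,\ Y_{i,j}<by}}F_h^i(X_{i,j}/a),\\
F_{h+1}^i(x)&=\min\bigl\{T_h^j(Y_{i,j}):\ j\text{ child of }i,\ X_{i,j}\le x,\ Y_{i,j}\le B\bigr\},
\end{aligned}
\end{equation}
where $\min\emptyset=\infty$. One may read $T(y)$ as the cost of keeping a worker at value $y$, and $F(x)$ as the cost of giving a firm a value at most $x$. The function $T_h^j$ is nondecreasing and depends on $2h+1$ generations below $j$. The function $F_h^i$ depends on $2h$ generations below $i$. We drop superscripts when only the distribution matters.

By Poisson thinning,
\begin{equation}\label{U}
\Prob(F_{h+1}(x)>t)=e^{-xU_{h+1}(t)},\qquad U_{h+1}(t):=\kappa\int_0^B\Prob(T_h(y)\le t)\,dy.
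\end{equation}
Moreover, $T_h(y)=g(y)+S_h(y)$, where $S_h$ is a compound Poisson process, possibly with infinite jumps. Its jumps larger than $t$ occur at rate
\[
\nu_h(t)=q\int_0^1\Prob(F_h(x)>t)\,dx\le q.
\]
We call $\nu_h$ its \emph{tail}. Since $(1+u)^{-1}\le(1-e^{-u})/u\le u^{-1}$, we have
\begin{equation}\label{nu}
\frac{q}{1+U_h(t)}\le\nu_h(t)\le\frac{q}{U_h(t)},\qquad h\ge1.
\end{equation}

We will use the following comparison. Let $S,\tilde S$ be driftless subordinators whose tails satisfy $\nu\le\tilde\nu$ on $(0,t]$. Then $\Prob(S(y)\le t')\ge\Prob(\tilde S(y)\le t')$ for all $t'\le t$. Indeed, replacing every jump larger than $t$ by $\infty$ does not change these events. After that the tails are ordered everywhere, and the jumps can be coupled monotonically.

For $\beta\in(0,1)$, let $\sigma$ be the stable subordinator with tail $qt^{-\beta}$; see \cite[Ch.~III]{Ber}. It satisfies $\E e^{-\theta\sigma(v)}=\exp(-vq\Gamma(1-\beta)\theta^\beta)$. The variable $\sigma(uv)$ is distributed as $u^{1/\beta}\sigma(v)$, and for $v>0$ its law is continuous with support $[0,\infty)$. The function $t\mapsto\int_0^\infty\Prob(\sigma(v)\le t)\,dv$ has Laplace--Stieltjes transform $(q\Gamma(1-\beta)\theta^\beta)^{-1}$. Therefore
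\begin{equation}\label{renewal}
\int_0^\infty\Prob(\sigma(v)\le1)\,dv=\frac1{q\,\Gamma(1-\beta)\Gamma(1+\beta)}=\frac{\sin\pi\beta}{q\,\pi\beta}.
\end{equation}
This number is less than $1$ for $\beta>\alpha(q)$ and greater than $1$ for $\beta<\alpha(q)$.

\begin{lemma}\label{costly}
Let $\alpha(q)<\beta<1$, $g(y)=\mathbb I(y\ge1)$ and $F_0=0$. There is $C$ such that $U_h(t)\le Ct^\beta$ for all $t\ge1$, $\kappa\le1$, $B\ge C$ and $h\ge C\log B$.
\end{lemma}

\begin{proof}
Put $V_h=1+U_h$. By \eqref{U},
\begin{equation}\label{V}
V_{h+1}(t)\le2+\int_0^\infty\Prob(S_h(y)\le t-1)\,dy.
\end{equation}
In particular, $V_h(0)\le2$ for $h\ge1$. For $t\ge1$ the integrand is at most $e^{-y\nu_h(t-1)}$, so \eqref{nu} gives $V_{h+1}(t)\le2+V_h(t-1)/q$. Hence for each positive integer $t_0$ there is $C_0$, independent of $B$ and $\kappa$, such that $V_h(t_0)\le C_0$ for all $h>t_0$.

Let $\sigma_d$ be $\sigma$ with all jumps of size at most $d$ removed. For $d\le1$ we have $\Prob(\sigma_d(v)\le1)\le e^{-qv}$. By \eqref{renewal} and dominated convergence, we can choose $t_0$ so that
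\[
\rho:=\int_0^\infty\Prob(\sigma_{1/t_0}(v)\le1)\,dv<1.
\]
Let $c_h=\sup_{t\ge1}t^{-\beta}V_h(t)$, so that $c_h\le1+B$. By \eqref{nu}, $\nu_h(t)\ge (q/c_h)\max(t,1)^{-\beta}$, which is the tail of the process $y\mapsto\sigma_1(y/c_h)$. For $t\ge t_0$, comparison and scaling in \eqref{V} give
\begin{align*}
V_{h+1}(t)&\le2+c_h\int_0^\infty\Prob(\sigma_1(v)\le t)\,dv\\
&=2+c_ht^\beta\int_0^\infty\Prob(\sigma_{1/t}(v)\le1)\,dv\le2+\rho c_ht^\beta.
\end{align*}
Thus $c_{h+1}\le\max(C_0,2+\rho c_h)$ for $h\ge t_0$. After $O(\log B)$ steps, $c_h$ falls below a constant and stays there.
\end{proof}

\begin{lemma}\label{cheap}
Let $0<\beta<\alpha(q)$, $g(y)=1+y$ and $F_0=\infty$. There are $\kappa_0<1$ and $c,C_1>0$ such that, for $\kappa\ge\kappa_0$, $B\ge C_1$ and $h\ge C_1\log B$,
\[
\Prob\bigl(T_h(y)\le C_1y^{1/\beta}\bigr)\ge c,\qquad 1\le y\le HB/b.
\]
\end{lemma}

\begin{proof}
By \eqref{renewal}, we can choose $K\ge1$, $t_0>1+K$ and $\kappa_0<1$ so that
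\[
\rho:=\kappa_0\int_0^K\Prob\Bigl(\sigma(v)\le1-\frac{1+K}{t_0}\Bigr)\,dv>1.
\]
Let $B\ge K$ and $m_h=\min(\rho^h,B/K)$. We claim that
\begin{equation}\label{claim}
\nu_h(t_0u^{1/\beta})\le q/u,\qquad 0<u\le m_h.
\end{equation}
In other words, $\nu_h$ is at most the tail of $t_0\sigma$ on $(0,t_0m_h^{1/\beta}]$. For $u\le1$ this follows from $\nu_h\le q$, which also settles the case $h=0$.

Assume \eqref{claim} for $h$. Let $1\le u\le m_h$ and $t=t_0u^{1/\beta}$. For $v\le K$ we have $uv\le B$ and $g(uv)\le(1+K)u\le(1+K)t/t_0$. By comparison and scaling,
\[
\Prob(T_h(uv)\le t)\ge\Prob\Bigl(t_0\sigma(uv)\le t-\frac{(1+K)t}{t_0}\Bigr)=\Prob\Bigl(\sigma(v)\le1-\frac{1+K}{t_0}\Bigr).
\]
Substituting $y=uv$ in \eqref{U}, we get $U_{h+1}(t_0u^{1/\beta})\ge\rho u$. Since $U_{h+1}$ is nondecreasing, it follows that $U_{h+1}(t_0u^{1/\beta})\ge u$ for all $1\le u\le\rho m_h$. By \eqref{nu}, this proves \eqref{claim} for $h+1$.

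For $h\ge C_1\log B$ we have $m_h=B/K$. Given $y\in[1,HB/b]$, take $u=\min(y,B/K)$. Then
\[
\Prob\bigl(S_h(y)\le t_0u^{1/\beta}\bigr)\ge\Prob(\sigma(y/u)\le1)\ge\Prob(\sigma(HK/b)\le1)>0.
\]
As $u\le y$ and $g(y)\le2y^{1/\beta}$, the lemma follows.
\end{proof}

\subsection{Exploring the market}

From now on
\[
B=L^{\log L},\qquad h=\lceil\log^2B\rceil,\qquad D=\lceil B^{5h}\rceil.
\]
Every fixed power of $L$ is $B^{o(1)}$, while $D=n^{o(1)}$.

To \emph{test} a pair against a rectangle $Q\subset[0,\frac12]\times[0,1]$ is to learn whether its mark lies in $Q$ and, if so, to learn the mark. In that case the pair is \emph{exposed}. Given the outcomes of any adaptively chosen tests, the unexposed marks are independent. Each is uniform on the complement of the rectangles against which it was tested, and so has density at most $2$.

We keep a growing set of \emph{used} agents, subject to two rules. Every test involves an agent who is already used. Both members of an exposed pair become used.

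A \emph{scale} is a number $\eta\in(0,z]$ such that $\xi:=B/(n\eta)\le z/2$. Its \emph{window} is $[0,\xi]\times[0,H\eta]$, of area $HB/n$. The \emph{normalized} version of a mark $(X,Y)$ in the window is $(X/\xi,BY/\eta)\in[0,1]\times[0,HB]$.

Fix a scale and a \emph{pool} of $\kappa n$ workers, $0<\kappa\le1$. An \emph{exploration} starts from a root that has just become used. This happens either by declaration, or through the exposure of its pair with another agent, which is then its parent. In breadth-first order, we process the agents at depth at most $2h$. To process a worker, test her pairs with all firms against the window. To process a firm, test its pairs with all workers of the pool. In both cases the parent is omitted. The agents found in this way are the children. The exploration \emph{fails}, and stops at once, if it finds an agent who was already used or if it reaches $D$ vertices.

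\begin{lemma}\label{couple}
Fix $\delta\in(0,1)$. Suppose that at most $n^{1-\delta}$ agents are used when an exploration starts. Conditionally on the past, it can be coupled with the Poisson tree so that, with probability $1-o(1)$, it does not fail and its tree, with normalized marks, equals the Poisson tree down to depth $2h+1$. The $o(1)$ is uniform in the past, the scale and the pool.
\end{lemma}

\begin{proof}
Let $v$ be the next agent to be processed, and suppose that there has been no failure. By the two rules, the pairs of $v$ with unused agents are untested. No pair containing $v$ is exposed, apart from the one with its parent, since otherwise $v$ would have been found when already used.

At most $m=n^{1-\delta}+D$ agents are used. So the probability of finding a used one is at most $2mHB/n$. Each unused candidate is found independently with probability $HB/n$ and has a uniform normalized mark. By the Poisson approximation to the binomial law, these marks are within total variation distance $O(B^2/n+mB/n)$ of the required Poisson process. Summed over at most $D$ steps, the errors are $o(1)$. Finally, the expected size of the Poisson tree down to depth $2h+1$ is at most $2(HB)^{2h+1}=o(D)$.
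\end{proof}

\subsection{The upper bound}

For a matching $M$, let $N(\eta)=|\{j:y_j\ge\eta\}|$. The unmatched workers give $N(\eta)\ge k$ for all $\eta\le z$. Let $\mathcal G=\{z2^{-r}:r=0,1,2,\dots\}$. The key step is that a small set of badly placed workers forces a much larger set of somewhat better placed ones.

\begin{lemma}\label{expand}
Fix $\beta\in(\alpha(q),1)$ and $\delta\in(0,1)$. Whp, for every admissible matching and every scale $\eta\in\mathcal G$ with $N(\eta)\le n^{1-\delta}$,
\[
N(\eta/B)\ge t\,N(\eta),\qquad t:=\Bigl(\frac{B}{CL^2}\Bigr)^{1/\beta},
\]
where $C$ is the constant of Lemma \ref{costly}.
\end{lemma}

\begin{proof}
We use \eqref{rec} with $g(y)=\mathbb I(y\ge1)$ and $F_0=0$.

\smallskip\noindent\emph{Step 1: many disjoint costly trees.}
Fix a scale $\eta\in\mathcal G$ and a set $W$ of $N$ workers, $k\le N\le n^{1-\delta}$. Let $I$ be the set of firms that have a pair with $W$ whose mark lies in $[0,a\xi L^2/B)\times[0,b\eta)$. This rectangle has area $qL^2/n$. So each firm belongs to $I$ independently, with probability at least $qNL^2/(2n)$. Hence $|I|\ge m:=\lceil qNL^2/4\rceil$ except with probability $e^{-cNL^2}$.

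Condition on $|I|\ge m$ and list $I$ in uniformly random order. The first $m$ entries form a uniformly random sequence of distinct firms, independent of the marks in the market with $W$ deleted. We work in that market. The pool consists of all its $n+k-N\le n$ workers, and initially nobody is used. Reveal the $m$ firms one at a time, and explore from each one that is still unused. Call the resulting tree \emph{good} if the exploration does not fail and its root has $F_h(L^2/B)>t$.

At most $mD\le n^{1-\delta/2}$ agents are ever used. So the next firm is unused with conditional probability $1-o(1)$. By \eqref{U} and Lemma \ref{costly}, in the Poisson tree
\[
\Prob\bigl(F_h(L^2/B)>t\bigr)\ge\exp(-Ct^\beta L^2/B)=e^{-1}.
\]
By Lemma \ref{couple}, each of the $m$ firms therefore yields a good tree with conditional probability at least $1/3$. Thus there are at least $2N$ good trees, except with probability $e^{-cNL^2}$. The good trees are vertex-disjoint by construction.

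There are $O(L)$ scales in $\mathcal G$ and at most $(2n)^N$ sets of size $N$. Since $L\sum_{N\ge1}(2n)^Ne^{-cNL^2}\to0$, whp we have $2N$ good trees for all choices of $\eta$ and $W$ simultaneously.

\smallskip\noindent\emph{Step 2: what a good tree forces.}
Let $M$ be admissible, and take $W=\{j:y_j\ge\eta\}$. Each $i\in I$ has a pair with some $j\in W$ such that $Y_{i,j}<by_j$ and $X_{i,j}<a\xi L^2/B$. Admissibility gives $x_i\le\xi L^2/B$.

At most $N$ good trees contain a firm matched to a member of $W$. Consider any of the others. We claim the following for $0\le l\le h$ and $x\le1$. If $i$ is a firm at depth $2(h-l)$ that is not matched to its parent, and $x_i\le\xi x$, then at least $F^i_l(x)$ workers among the descendants of $i$ have $y_j\ge\eta/B$.

For $l=0$ there is nothing to prove. Let $l\ge1$ and $j=M(i)$. As $x_i<z$, we have $X_{i,j}=x_i\le\xi x$. As $j\notin W$, we have $Y_{i,j}=y_j<\eta$. Hence $j$ is a child of $i$ and takes part in the minimum defining $F^i_l(x)$.

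Let $i'$ be a child of $j$ with $X_{i',j}<a\xi$ and $Y_{i',j}<by_j$. It is not matched to $j$, and admissibility gives $x_{i'}\le X_{i',j}/a$. So the induction hypothesis applies to $i'$. The worker $j$ herself contributes $g(By_j/\eta)$ to the count. Summing, we obtain at least $T^j_{l-1}(By_j/\eta)\ge F^i_l(x)$ workers, as claimed.

Apply the claim to the roots, with $x=L^2/B$. Each of at least $N$ disjoint trees contains more than $t$ workers with $y_j\ge\eta/B$.
\end{proof}

\begin{lemma}\label{upper}
Fix $\delta>0$. Whp, in every admissible matching both $\sum_ix_i$ and $R_f$ are at most $(n/k)^{\alpha(q)}n^\delta$.
\end{lemma}

\begin{proof}
We may assume $\delta<1$. Choose $\alpha(q)<\beta<\gamma<1$ with $\gamma<\alpha(q)+\delta/3$. Assume the conclusions of Lemma \ref{hyperbola} and of Lemma \ref{expand}, the latter with $\delta/3$ in place of $\delta$.

Given an admissible matching, let $\eta$ maximize $N(\eta)\eta^{1/\gamma}$ over $\mathcal G$. Comparison with the point $z$ gives $2n\eta^{1/\gamma}\ge kz^{1/\gamma}$, that is,
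\[
\eta\ge z\,(k/2n)^\gamma.
\]
In particular, $\eta$ is a scale for large $n$. Comparison with the point of $\mathcal G$ in $(\eta/2B,\eta/B]$ gives
\[
N(\eta/B)\le(2B)^{1/\gamma}N(\eta).
\]
For large $n$ we have $(2B)^{1/\gamma}<t$, because $t=B^{1/\beta-o(1)}$. So Lemma \ref{expand} forces $N(\eta)>n^{1-\delta/3}$. Consequently
\[
\sum_jy_j\ge\eta N(\eta)\ge c\,n^{1-\delta/3}(k/n)^\gamma.
\]
By Lemma \ref{hyperbola}, both $\sum_ix_i$ and $R_f$ are at most $CL^2n^{\delta/3}(n/k)^\gamma$.
\end{proof}

\subsection{The lower bound}

We now choose $k$ workers, and boost a small set of pairs so that these workers can be left unmatched even though the firms' partners are mediocre. The next lemma supplies the pairs. The lemma after it shows that deferred acceptance does the rest.

\begin{lemma}\label{witness}
Fix $\beta\in(0,\alpha(q))$ and $\delta\in(0,1)$, and suppose that $s:=(n^{1-\delta}/k)^\beta\ge HB$. Fix a set $A_0$ of $\lfloor n/L^2\rfloor$ workers. There are a number $\xi$ with $\max(B,s/B)\le n\xi\le s$, and a procedure that never looks at pairs involving $A_0$, which whp produces a sequence of distinct \emph{special} workers outside $A_0$ with the following properties.

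{\bf(a)} Exactly $k$ special workers are \emph{outsiders}; for them we set $u_j=1/b$. Every other special worker $j$ is assigned a firm $\mu(j)$. The mark of $(\mu(j),j)$ lies in $[0,z]^2$, and we set $u_j=Y_{\mu(j),j}$.

{\bf(b)} If $j$ is special, $X_{i,j}<a\xi$ and $Y_{i,j}<bu_j$, then some special worker $j'$ later in the sequence has $\mu(j')=i$ and $X_{i,j'}\le X_{i,j}/a$.
\end{lemma}

\begin{proof}
We use \eqref{rec} with $g(y)=1+y$ and $F_0=\infty$. Put
\[
\Lambda=B/L^5,\qquad \eta_r=z\Lambda^{1-r},\qquad \xi_r=\frac{B}{n\eta_r}=\frac{HB\Lambda^{r-1}}{n}.
\]
Let $r_*$ be the largest $r$ with $n\xi_r\le s$, and let $\xi=\xi_{r_*}$. Then $\xi$ has the stated size, $\eta_1,\dots,\eta_{r_*}$ are scales, and $r_*=O(L/\log^2L)$.

Set aside disjoint reserves $A_1,\dots,A_{r_*}$ of $\lfloor n/L^2\rfloor$ workers each, all disjoint from $A_0$. From the remaining workers take a pool of size $n-(r_*+1)\lfloor n/L^2\rfloor$. Then $\kappa\le1$ and $\kappa\to1$. The procedure has $r_*$ stages. In stage $r$, explorations are made at scale $\eta_r$, from roots in $A_r$.

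\smallskip\noindent\emph{Step 1: extracting special workers from a tree.}
Suppose that an exploration in stage $r$ does not fail, that its root $j_0$ has been given a value $u_{j_0}$, and that $T_h^{j_0}(Bu_{j_0}/\eta_r)<\infty$. To \emph{adopt} the tree, declare $j_0$ special and continue recursively, as follows.

Let $j$ be special, at depth $2(h-l)$. Consider each child $i$ of $j$ with $X_{i,j}<a\xi_r$ and $Y_{i,j}<bu_j$. The value $F^i_l(X_{i,j}/(a\xi_r))$ is finite, so $l\ge1$ and some child $j'$ of $i$ attains the minimum in \eqref{rec}. Declare $j'$ special, with $\mu(j')=i$.

Since $B/\eta_r=n\xi_r$, the special workers of this tree satisfy
\begin{equation}\label{weight}
\sum_j(1+n\xi_ru_j)=T_h^{j_0}(Bu_{j_0}/\eta_r).
\end{equation}
For these workers we will always have $bu_j\le H\eta_r$. A firm with $X_{i,j}<a\xi_r$ and $Y_{i,j}<bu_j$ cannot be the parent $\mu(j)$, so it is a child of $j$. Thus they satisfy (b) with $\xi_r$ in place of $\xi$.

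\smallskip\noindent\emph{Step 2: the stages.}
In stage $1$, explore from unused workers of $A_1$, one at a time. An attempt \emph{succeeds} if the exploration does not fail and
\[
T_h^{j_0}(HB/b)\le C_1(HB/b)^{1/\beta}.
\]
In that case make the root an outsider and adopt the tree; note that $Bu_{j_0}/\eta_1=HB/b$. Stop after $k$ successes.

In stage $r\ge2$, first test all pairs of each existing special worker $j$ against
\[
[a\xi_{r-1},a\xi_r)\times[0,bu_j).
\]
Call a firm \emph{demanded} if one of these pairs containing it has its mark in the corresponding rectangle. Let $d_i\in[\xi_{r-1},\xi_r)$ be the least value of $X_{i,j}/a$ over such pairs. Demanded firms are used.

Now treat the demanded firms in turn. For firm $i$, test its pairs with the unused workers of $A_r$, one at a time, against
\[
[0,d_i]\times[0,L^5/(nd_i)].
\]
This rectangle lies in $[0,\xi_r]\times[0,\eta_r]$. Whenever a pair $(i,j_0)$ is exposed, explore from $j_0$ with parent $i$. The attempt \emph{succeeds} if the exploration does not fail and
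\begin{equation}\label{success}
T_h^{j_0}(BY_{i,j_0}/\eta_r)\le C_1(L^5\xi_r/d_i)^{1/\beta}.
\end{equation}
At the first success, set $\mu(j_0)=i$, adopt the tree, and pass to the next demanded firm.

The procedure is abandoned if the exposed marks contradict Lemma \ref{regular}(a), if $\lceil L^2\rceil$ consecutive attempts are unsuccessful, or if no worker of the current reserve is left to try.

Suppose that it is completed. Order the special workers by the time at which they were declared special. They are distinct, because each was unused when found, and (a) holds. To check (b), let $j$ come from stage $r$. If $X_{i,j}<a\xi_r$, then Step 1 provides $j'$. Otherwise $i$ is demanded in some later stage with $d_i\le X_{i,j}/a$, and the root of the tree adopted for $i$ serves as $j'$.

\smallskip\noindent\emph{Step 3: few agents are used.}
Let $G_r=\sum_j(1+n\xi_ru_j)$, the sum being over all workers who are special by the end of stage $r$. By \eqref{weight}, $G_1\le CkB^{1/\beta}$.

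For $r\ge2$, the workers from earlier stages contribute at most $\Lambda G_{r-1}$ to $G_r$. As long as the procedure is not abandoned, for $l\ge0$ the number of demanded firms with $2^l\xi_{r-1}\le d_i<2^{l+1}\xi_{r-1}$ is at most
\begin{equation}\label{demands}
\sum_jC\bigl(2^{l+1}n\xi_{r-1}u_j+L\bigr)\le C2^lL\,G_{r-1},
\end{equation}
where $j$ runs over those earlier workers. By \eqref{weight} and \eqref{success}, the tree adopted for such a firm contributes at most $C_1(2^{-l}B)^{1/\beta}$. The series $\sum_l2^{l(1-1/\beta)}$ converges. Hence, for large $n$,
\[
G_r\le\bigl(\Lambda+CLB^{1/\beta}\bigr)G_{r-1}\le L^{2+5/\beta}\Lambda^{1/\beta}G_{r-1}.
\]
Since $L^{r_*}=n^{o(1)}$ and $B\Lambda^{r_*-1}\le s$, we obtain
\[
G_r\le k\,s^{1/\beta}n^{o(1)}=n^{1-\delta+o(1)},\qquad r\le r_*.
\]
By \eqref{demands}, stage $r$ has at most $C\Lambda LG_{r-1}$ demanded firms. Each of them, and each outsider, accounts for $O(L^2D)$ used agents. So at most $n^{1-\delta/2}$ agents are used when any exploration starts.

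\smallskip\noindent\emph{Step 4: the procedure is completed whp.}
By Step 3, Lemma \ref{couple} applies to every attempt. In \eqref{success}, the argument of $T_h^{j_0}$ is at most $L^5\xi_r/d_i$, which lies in $[1,B]$. So Lemma \ref{cheap} and monotonicity of $T_h$ show that every attempt, in every stage, succeeds with conditional probability at least a positive constant. A given outsider or demanded firm therefore meets $\lceil L^2\rceil$ unsuccessful attempts with probability at most $e^{-cL^2}$.

Each reserve always has at least $n/(2L^2)$ unused workers. When the turn of a demanded firm comes, its pairs with these workers are untested. The explorations made on its behalf do not test them either. Each such pair lies in the required rectangle independently, with probability $L^5/n$. So fewer than $\lceil L^2\rceil$ of them do so with probability at most $e^{-cL^3}$.

A union bound over at most $nr_*$ outsiders and demanded firms, together with Lemma \ref{regular}(a), completes the proof.
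\end{proof}

\begin{lemma}\label{lower}
Fix $\delta>0$. Whp there is a realizable matching with $R_f\ge(n/k)^{\alpha(q)}n^{-\delta}$.
\end{lemma}

\begin{proof}
It suffices to find, for fixed $\beta\in(0,\alpha(q))$ and $\delta\in(0,1)$, a realizable matching with $R_f\ge s\,n^{-o(1)}$, where $s=(n^{1-\delta}/k)^\beta$. If $s<HB$, any stable matching will do. Otherwise apply Lemma \ref{witness}, and boost the pair $(\mu(j),j)$ for every special worker $j$ who is not an outsider.

Run worker-proposing deferred acceptance in the boosted market. A free worker proposes to the best firm that she has not yet approached, and each firm holds the best proposal it has received. In any order of proposals this ends in a stable matching \cite{GS,GI}, which here is realizable. We let a worker of $A_0$ propose only when every worker outside $A_0$ is held or has exhausted her list. Let $x'_i$ denote the value $X'_{i,j}$ of the proposal currently held by firm $i$.

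\smallskip\noindent\emph{Step 1: once every firm has $x'_i<a\xi$, no worker of $A_0$ proposes again.}
Suppose that a worker of $A_0$ is about to propose at such a moment. We prove the following two statements for each special worker $j$, by induction from the end of the sequence:
\begin{align}
x'_i&<X_{i,j}&&\text{for all $i$ with }Y_{i,j}<bu_j,\label{ind1}\\
x'_{\mu(j)}&\le aX_{\mu(j),j}&&\text{if $j$ is not an outsider.}\label{ind2}
\end{align}
If $X_{i,j}\ge a\xi$, then \eqref{ind1} holds by assumption. Otherwise, take the later worker $j'$ given by Lemma \ref{witness}(b). By \eqref{ind2} for $j'$, we have $x'_i\le aX_{i,j'}<X_{i,j}$, ties being excluded. This proves \eqref{ind1}.

The pairs in \eqref{ind1} are not boosted, so none of these firms holds $j$. If $j$ is not an outsider, they are exactly the firms that she prefers to $\mu(j)$ in the boosted market. Since she is held or has exhausted her list, she has already proposed to $\mu(j)$. This proves \eqref{ind2}.

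For an outsider $bu_j=1$, so \eqref{ind1} shows that no firm holds her. The $n$ firms thus hold $n$ distinct workers who are not outsiders. There are only $n$ such workers, so all of them are held. This contradicts the presence of a free worker in $A_0$.

\smallskip\noindent\emph{Step 2: the workers of $A_0$ make few proposals.}
Condition on all marks not involving $A_0$; these determine the boosted pairs. Reveal the remaining information only as proposals are made. Each proposal from $A_0$ then goes to a uniformly random firm that its author has not approached, and it carries a fresh uniform value $X$.

Put $\ell=\lceil3L/(a\xi)\rceil$ and fix a firm $i$. Suppose that $A_0$ makes $5n\ell$ proposals, and that fewer than $\ell$ of them go to $i$. At most $n\ell$ of these proposals come from workers who have already approached $i$. Each of the others goes to $i$ with conditional probability at least $1/n$. So this event has probability at most
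\[
\Prob\bigl(\mathrm{Bin}(4n\ell,1/n)<\ell\bigr)\le e^{-\ell}\le n^{-3}.
\]
Also, the probability that $i$ receives $\ell$ proposals from $A_0$ and the first $\ell$ all have $X\ge a\xi$ is at most $(1-a\xi)^\ell\le n^{-3}$.

Hence, whp, if $A_0$ makes $5n\ell$ proposals then every firm has $x'_i<a\xi$ by that time. By Step 1, whp $A_0$ makes at most $5n\ell$ proposals in all.

\smallskip\noindent\emph{Step 3: the ranks.}
At least half of the workers of $A_0$ make at most $r':=10n\ell/|A_0|=O(L^3/\xi)$ proposals. Since $n\xi\ge B$, we have $r'<n$. These workers therefore end up matched, to firms of rank at most $r'$.

At most $|A_0|/4$ firms have a partner of rank greater than $r:=4nR_f/|A_0|$. So at least $|A_0|/4$ matched pairs are counted in Lemma \ref{regular}(b), and $|A_0|/4\le4rr'L^3$. It follows that
\[
R_f\ge\frac{|A_0|^2}{64\,nr'L^3}\ge\frac{c\,n\xi}{L^{10}}\ge\frac{c\,s}{BL^{10}}=s\,n^{-o(1)}.\qedhere
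\]
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Choose positive $a<p_f$ and $b<p_w$ with $\alpha(ab)<\alpha+\delta/2$. For small $z$, Lemma \ref{sandwich}(i) shows that every $\eps$-stable matching is admissible. Apply Lemma \ref{hyperbola}, and Lemma \ref{upper} with $\delta/2$.

(ii) If $\alpha=0$, then $p=1$, and by (i) any classical stable matching will do. Let $\alpha>0$, and first fix $\gamma\in(0,\alpha)$. On the open segment from $(p_f,p_w)$ to $(1,1)$ there is a point $(a,b)$ with $\alpha(ab)=\gamma$. Either $a>p_f$ or $a=1$, so $\varphi(x)\le ax$ for small $x$. Likewise $\chi(x)\le bx$ for small $x$. Thus, for small $z$, Lemma \ref{sandwich}(ii),(iii) shows that realizable matchings are both $\eps$-stable and admissible.

Lemma \ref{lower} gives whp such a matching with $R_f\ge(n/k)^\gamma n^{-\delta/2}$. By Lemmas \ref{upper} and \ref{hyperbola}, it also satisfies $R_f\le(n/k)^\gamma n^{\delta/2}$ and \eqref{hyp}. Apply this to finitely many values in $(0,\alpha)$, chosen so that every point of $[0,\alpha]$ is within $\delta/2$ of one of them.
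\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $p=e^{-2\eps\la}$, and $\alpha(2/\pi)=1/2$. By \eqref{hyp}, $R_f/R_w$ lies within a factor $n^\delta$ of $R_f^2/n$. So (i) and (ii) follow from the two parts of Theorem \ref{main}, with $\gamma=\alpha$ and small $\delta$. For (iii), note that the set of $\eps$-stable matchings depends only on $\eps\la$ and grows with it. Apply Theorem \ref{main}(i) with an arbitrarily small fixed value of $\eps\la$.
\end{proof}

{\bf Note.} The factors $n^{o(1)}$ in our estimates are too crude to locate the vanishing cost at which, for $k=1$, the largest value of $R_f$ ceases to be $(1+o(1))\log n$. The relation $\alpha\sim\pi^{-1}\sqrt{12\,\eps\la}$ suggests that this happens when $\eps\la$ is of order $\log^{-2}n$. We have not proved this.

\begin{thebibliography}{99}

\bibitem{AS} D. Aldous and J. M. Steele, \emph{The objective method: probabilistic combinatorial optimization and local weak convergence}, in Probability on Discrete Structures, Springer (2004), 1--72.

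\bibitem{ABZ} I. Ashlagi, M. Braverman and G. Zhao, \emph{Welfare distribution in two-sided random matching markets}, arXiv:2302.08599.

\bibitem{AKL} I. Ashlagi, Y. Kanoria and J. D. Leshno, \emph{Unbalanced random matching markets: the stark effect of competition}, J. Polit. Econ. \textbf{125} (2017), 69--98.

\bibitem{Ber} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press (1996).

\bibitem{CT} L. Cai and C. Thomas, \emph{The short-side advantage in random matching markets}, arXiv:1910.04406.

\bibitem{GS} D. Gale and L. S. Shapley, \emph{College admissions and the stability of marriage}, Amer. Math. Monthly \textbf{69} (1962), 9--15.

\bibitem{GI} D. Gusfield and R. W. Irving, \emph{The Stable Marriage Problem: Structure and Algorithms}, MIT Press (1989).

\bibitem{KMQ} Y. Kanoria, S. Min and P. Qian, \emph{The competition for partners in matching markets}, arXiv:2006.14653.

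\bibitem{MPV} S. Mauras, P. Pra{\l}at and A. Vetta, \emph{A direct proof of the short-side advantage in random matching markets}, arXiv:2501.05574.

\bibitem{Pit1} B. Pittel, \emph{On likely solutions of a stable marriage problem}, Ann. Appl. Probab. \textbf{2} (1992), 358--401.

\bibitem{Pit2} B. Pittel, \emph{On likely solutions of the stable matching problem with unequal numbers of men and women}, arXiv:1701.08900.

\bibitem{PR} B. Pittel and K. Rudov, \emph{Stable matchings with switching costs}, arXiv:2507.14362.

\bibitem{PS} A. Potukuchi and S. Singh, \emph{Unbalanced random matching markets with partial preferences}, arXiv:2402.09667.

\bibitem{RHB} A. Ronen, J. E. Hess, Y. Belfer, S. Mauras and A. Eden, \emph{Stable marriage: loyalty vs. competition}, arXiv:2501.18442.

\bibitem{Wan} B. Wang, \emph{Random matching markets with correlated preferences}, arXiv:2603.24526.

\bibitem{Was} J. W\"astlund, \emph{Replica symmetry of the minimum matching}, Ann. of Math. \textbf{175} (2012), 1061--1091.

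\bibitem{Wil} L. B. Wilson, \emph{An analysis of the stable marriage assignment algorithm}, BIT \textbf{12} (1972), 569--575.

\end{thebibliography}

\end{document}
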